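# Most Expected Winner over Partial Orders: PP-Completeness for Every Polynomial-Time Positional Scoring Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** When votes are partial orders, the *Most Expected Winner* (MEW) of Ping and Stoyanovich is a candidate with the highest expected score in a uniformly random completion. They proved that computing an expected score is $\mathrm{FP}^{\#\mathrm P}$-complete under plurality, veto and $k$-approval. This leaves open the other scoring rules, as well as the complexity of identifying the winner.

We answer both questions for every positional scoring rule whose score vectors are computable in polynomial time. Deciding whether a candidate is an MEW is PP-complete under many-one reductions, already for two voters. Computing an expected score is $\mathrm{FP}^{\#\mathrm P}$-complete, already for one voter. Both results hold for votes of height at most two in which each candidate is comparable with at most three others, and both problems become polynomial if three is lowered to two. For one voter and a pure rule we obtain a dichotomy: winner determination is polynomial if at most two ranks ever receive less than the top score, and PP-complete otherwise.

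## 1 Introduction

A positional scoring rule awards points to each candidate according to her rank in each vote, and elects the candidates with the largest total. Voters often report only a partial order, and then the ranks are undetermined. Ping and Stoyanovich [22] proposed to complete every vote uniformly at random and to elect a candidate whose expected total is largest, the *Most Expected Winner* (MEW).

Their main hardness result is that *Expected Score Computation* (ESC) is $\mathrm{FP}^{\#\mathrm P}$-complete under plurality, veto and $k$-approval, and they asked about other positional rules. A second question is left open even for these three rules: a winner may be easy to find although the scores are hard to compute.

**Example 1.** One voter reports $\{a\succ c,\ a\succ d,\ b\succ d\}$. The completions are $abcd$, $abdc$, $acbd$, $bacd$ and $badc$, and the expected scores are as follows.

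| Rule | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| plurality | 3/5 | 2/5 | 0 | 0 |
| Borda | 13/5 | 11/5 | 4/5 | 2/5 |
| veto | 1 | 1 | 3/5 | 2/5 |

Under veto, $a$ and $b$ win because they are never last. The same shortcut finds the veto winners of any single nonempty vote, although ESC is hard for a single vote under veto [22].

We determine when such a shortcut exists. Throughout, score vectors are assumed to be computable in polynomial time.

**Contributions and Roadmap.** Section 2 discusses earlier work, and Sections 3 and 4 define the model and the problems.

Section 5 contains our *first contribution: MEW determination is PP-complete under every positional scoring rule, for every fixed number $n\ge2$ of voters* (Theorem 2). It also contains our *second contribution: ESC is $\mathrm{FP}^{\#\mathrm P}$-complete under every positional scoring rule, already for one voter* (Theorem 4). Neither result assumes that the rule is pure. Both hold when every vote has height at most two and makes each candidate comparable with at most three others. They follow from a construction that does not depend on the rule, in which the answer to a PP-hard question decides which of two rank distributions dominates the other (Theorem 1).

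Section 6 completes our *third contribution: the boundary of tractability*. Both problems are polynomial when each candidate is comparable with at most two others in each vote (Theorem 6). For a single voter, Theorems 3 and 5 classify all pure rules. Section 7 concludes, and all proofs are in Appendix A.

## 2 Related Work

*Winners under incompleteness.* Possible and necessary winners are due to Konczak and Lang [21]. The possible winner problem has been classified for all pure scoring rules [3, 4]. Bachrach et al. [2] study the probability of winning in a random completion. The closest work to ours is that of Ping and Stoyanovich [22]. Besides the hardness results above, they give polynomial algorithms for partitioned votes, partial chains and several ranking models.

*Linear extensions.* Brightwell and Winkler [6] proved that counting linear extensions is #P-complete, and that computing the average rank of an element is #P-hard. The Borda case of ESC on unrestricted votes therefore already follows from their work. Dittmer and Pak [12] extended the counting result to height two and to incidence posets of graphs, and Arenas et al. [1] recently gave another proof for height two. These reductions recover a count from many exact values, by Chinese remaindering or interpolation. Chan and Pak [9] showed that deciding whether two posets have equally many linear extensions is outside the polynomial hierarchy unless the hierarchy collapses. We need a many-one reduction to a single comparison, which must work for an arbitrary score vector and must also control all other candidates.

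*Techniques.* Our multiplier gadget and its twisting symmetry come from Cai, Fürer and Immerman [8]. Curticapean used such graphs for counting hardness [11]. Writing a signed count as one difference of two unsigned counts is the idea of his parity separation for perfect matchings [10]. Replacing edges by paths to separate eigenvalues is standard for partition functions [13], and we express the permanent as an expectation in the spirit of Glynn's formula [17]. The order polytope is due to Stanley [24]. Lemma 5 is a variant of known effective forms of Bernstein's positivity theorem [14, 23], and we prove the form that we need.

## 3 Preliminaries

### 3.1 Preferences

Let $C$ be a set of $m$ candidates. A *vote* $\nu$ is a strict partial order $\succ$ on $C$. If $c\succ c'$, then $c'$ is a *descendant* of $c$. The *degree* and the *components* of a vote are the maximum degree and the connected components of its comparability graph. Its *height* is the number of candidates in a longest chain. We write $\operatorname{rk}(c)$ for the rank of $c$ in a uniformly random linear extension, where rank 1 is best.

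The *incidence vote* of a graph has the vertices and edges as candidates, and prefers every edge to its two endpoints. If the graph has maximum degree at most three, this vote has degree at most three and height at most two.

### 3.2 Voting and Winners

A *positional scoring rule* is a sequence of integer vectors $r_m$, $m\ge2$, with $r_m(1)\ge\dots\ge r_m(m)$ and $r_m(1)>r_m(m)$. We require $r_m$ to be computable in time polynomial in $m$. The rule is *pure* if each $r_{m+1}$ arises from $r_m$ by inserting one entry. For $m\ge3$, we call $r_m$ *top-flat* if $r_m(1)=r_m(m-2)$. Veto, 2-veto and $(2,\dots,2,1,0)$ are examples.

By summation by parts, the expected score of $c$ in a vote $\nu$ is
$$S(c,\nu)=r_m(m)+\sum_{k=1}^{m-1}\big(r_m(k)-r_m(k+1)\big)\Pr(\operatorname{rk}(c)\le k).\tag{1}$$
For a *partial voting profile* $P=(\nu_1,\dots,\nu_n)$, put $S(c,P)=\sum_i S(c,\nu_i)$.

### 3.3 A Continuous Preference Model

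The *order polytope* of $\nu$ is $\{x\in[0,1]^C: x_c\le x_{c'}\text{ whenever }c\succ c'\}$. For a uniformly random point $x$ of this polytope, let $F_c(z)=\Pr(x_c\le z)$ and $f_c=F_c'$.

**Lemma 1.** *Suppose that the component of $c$ has at most $d$ candidates.*

*(a) $F_c$ is a polynomial of degree at most $d$ that depends only on this component, and*
$$F_c(z)=\sum_{k=0}^m\Pr(\operatorname{rk}(c)\le k)\binom mk z^k(1-z)^{m-k}.$$

*(b) $\Pr(\operatorname{rk}(c)=m)=f_c(1)/m$, and $\Pr(\operatorname{rk}(c)=m-1)$ differs from this by at most $(d/m)^2$.*

*(c) If $c$ has no descendant, then $f_c(1)\ge1$.*

Unmarked integrals and the supremum norm $\|\cdot\|$ are taken over $[0,1]$. In estimates, $\pm\varepsilon$ stands for a quantity of absolute value at most $\varepsilon$, and $\asymp$ means equality up to a factor between two positive constants. The letter $K$ denotes a positive normalizing factor. It may depend on the instance and change between occurrences, but it never depends on the real variables.

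## 4 Most Expected Winner

We fix a rule and study two problems, based on the definitions of [22].

**Definition 1 (MEW determination).** Given a partial voting profile $P$ and a candidate $w$, decide whether $S(w,P)\ge S(c,P)$ for all $c\in C$.

**Definition 2 (ESC).** Given $P$ and a candidate $c$, compute $S(c,P)$.

A language is in PP if some nondeterministic polynomial-time machine has more accepting than rejecting paths exactly on its members. Completeness for PP refers to polynomial-time many-one reductions. Completeness for $\mathrm{FP}^{\#\mathrm P}$ refers to polynomial-time Turing reductions, as in [22].

## 5 Hardness of MEW

We first encode a difference of two permanents in a graph. We then transfer its sign to rank distributions, and finally to winners.

### 5.1 Permanent Comparison Problem

The following is a consequence of Valiant's reduction [25].

**Lemma 2.** *For every language in PP, an input can be mapped in polynomial time to two $q\times q$ matrices $A^+,A^-$ over $\{-1,0,1,2,3\}$, with $q$ a power of two, such that*
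$$g=\operatorname{per}A^+-\operatorname{per}A^-$$
*is positive on yes-instances and negative on no-instances.*

Fix such matrices, so that $|g|\ge1$. We build a graph $H$ from two kinds of *blocks*.

- A *pair* has two vertices and a sign function $\chi$, which is $+1$ on one vertex and $-1$ on the other.
- A *quad* has four vertices $(\alpha,\beta)\in\{\pm1\}^2$ and three sign functions $\chi_1=\alpha$, $\chi_2=\beta$, $\chi_3=\alpha\beta$.

A *link* between blocks $U$ and $V$ specifies sign functions $\chi_U,\chi_V$ of these blocks and a sign $\sigma$, which is $+1$ unless stated otherwise. Its edges are all $uv$ with $u\in U$, $v\in V$ and $\chi_U(u)\chi_V(v)=\sigma$. A link between two pairs adds one edge at each vertex. A link between a pair and a quad adds two edges at each vertex of the pair and one at each vertex of the quad.

Carry out steps 1–3 for $A=A^+$ and, disjointly and with the same layout, for $A=A^-$. Then carry out step 4.

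1. *Inputs.* Write $A_{ij}=\frac12\sum_{k=1}^8\sigma_{ijk}$ with $\sigma_{ijk}\in\{\pm1\}$, and create a pair $I_{ijk}$ for each triple $(i,j,k)$.
2. *Adders.* For each row and each column, form a complete binary tree. Its leaves are the $8q$ input pairs of that row or column, its inner nodes are new pairs, and its tree edges are links. In the tree of row $i$, the link at $I_{ijk}$ has sign $\sigma_{ijk}$.
3. *Multipliers.* A multiplier is a quad linked to three new pairs through $\chi_1,\chi_2,\chi_3$, respectively. Put the $2q$ adder roots in a queue. Repeatedly remove two pairs, link them to the first and second pair of a new multiplier, respectively, and enqueue its third pair. The last remaining pair is the *top pair* of $A$.
4. *Output.* Link a new pair $R$ to the top pair of $A^+$ with sign $+1$, and to the top pair of $A^-$ with sign $-1$. Link $R$ to a new pair $\{a,b\}$ with $\chi(a)=1$.

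The graph $H$ is simple. The vertices $a,b$ have degree one, input vertices have degree two, and all other vertices have degree three. Let $N=|E(H)|$, and let $H^L$ arise from $H$ by replacing every edge with a path of $L$ edges. Put
$$\varphi(x)=\sin\frac{\pi x}2,\qquad \psi(x)=\frac{\sin(3\pi x/2)}{\varphi(x)}=1+2\cos\pi x .$$

**Lemma 3.** *Fix $\varepsilon>0$, and let $L=\lambda N^2$ for an integer $\lambda$ that is sufficiently large in terms of $\varepsilon$ alone. In the incidence vote of $H^L$, the joint density $J$ of $(x_a,x_b)$ satisfies*
$$J(x,y)=K\varphi(x)\varphi(y)(1\pm\varepsilon),$$
$$J(x,y)-J(y,x)=Kg\,\varphi(x)\varphi(y)\big(\psi(x)-\psi(y)\pm\varepsilon\big).$$

### 5.2 Rank Comparison Problem

Obtain $G$ from $H^L$ by adding two leaves $u_a,u_b$ and the edges $e_a=au_a$ and $e_b=bu_b$. Then $G$ has maximum degree three and no other leaves.

Call a nonzero polynomial $D$ *$(i,j,\eta)$-positive* if $D(z)=z^i(1-z)^jQ(z)$ for a polynomial $Q$ with $Q\ge\eta\|D\|$ on $[0,1]$.

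**Lemma 4.** *There are absolute constants $\lambda$ and $\eta$, with $\lambda$ and $1/\eta$ positive integers, such that for $L=\lambda N^2$ the incidence vote of $G$ has the following properties.*

*(a) $\operatorname{sgn}(g)(F_{u_a}-F_{u_b})$ is $(2,1,\eta)$-positive.*

*(b) $\operatorname{sgn}(g)(F_{e_a}-F_{e_b})$ is $(1,3,\eta)$-positive.*

*(c) $F_e-F_{e'}$ is $(1,3,\eta)$-positive for $e\in\{e_a,e_b\}$ and every edge $e'\notin\{e_a,e_b\}$.*

*(d) $f_{u_a}(1)<1.6$ and $f_{u_b}(1)<1.6$.*

An inequality between two functions $F_c$ does not by itself give an inequality between their coefficients in Lemma 1(a). The next lemma shows that, in our case, it does once polynomially many unrelated candidates are added.

**Lemma 5.** *Let $D$ be $(i,j,\eta)$-positive of degree at most $d$, where $d\ge1$, $i+j\le4$ and $0<\eta\le1$. Let $m>16d^{12}/\eta+4$, and write $D(z)=\sum_k b_k\binom mkz^k(1-z)^{m-k}$. Then $b_k>0$ for $i\le k\le m-j$, and $b_k=0$ otherwise.*

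In the reductions we use the constants of Lemma 4 and set
$$d=|V(G)|+|E(G)|,\qquad m=17d^{12}/\eta .$$
Both numbers are polynomial in $q$. Let $(e^*,u^*,u^\circ)$ be $(e_a,u_a,u_b)$ if $g>0$, and $(e_b,u_b,u_a)$ if $g<0$.

**Theorem 1.** *Consider a vote on $m$ candidates that consists of the incidence vote of $G$ and of further candidates, none comparable with a vertex or edge of $G$.*

*(a) $\Pr(\operatorname{rk}(u^*)\le k)\ge\Pr(\operatorname{rk}(u^\circ)\le k)$ for all $k$, strictly for $2\le k\le m-1$.*

*(b) For every edge $e\ne e^*$ of $G$, $\Pr(\operatorname{rk}(e^*)\le k)\ge\Pr(\operatorname{rk}(e)\le k)$ for all $k$, strictly for $1\le k\le m-3$.*

The two strict ranges together cover every position at which a score vector can drop.

### 5.3 Complexity of MEW and ESC

**Theorem 2.** *For every positional scoring rule and every fixed $n\ge2$, MEW determination with $n$ voters is PP-complete. Hardness holds for votes of height at most two and degree at most three, even under the promise that the winner is unique and is one of two given candidates. Membership holds for arbitrary partial voting profiles.*

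**Theorem 3.** *If $r_m(1)>r_m(m-2)$ for all sufficiently large $m$, then Theorem 2 also holds for $n=1$.*

Theorem 3 covers plurality, Borda, $k$-approval for every fixed $k$, and $k$-veto for every fixed $k\ge3$.

**Theorem 4.** *For every positional scoring rule and every fixed $n\ge1$, ESC with $n$ voters is $\mathrm{FP}^{\#\mathrm P}$-complete, even for votes of height at most two and degree at most three.*

## 6 Most Expected Winner Solvers

### 6.1 Solver for One Voter

Unless $\mathrm P=\mathrm{PP}$, the second voter in Theorem 2 is necessary for some rules.

**Theorem 5.** *MEW determination is solvable in polynomial time on instances with one arbitrary vote and a top-flat score vector.*

### 6.2 Solver for Votes of Degree Two

The degree bound is tight as well, by a routine dynamic program.

**Theorem 6.** *For every positional scoring rule and any number of voters, ESC and MEW determination are solvable in polynomial time if all votes have degree at most two.*

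### 6.3 Summary

Inserting an entry into a score vector cannot decrease the number of entries below its maximum. A pure rule is therefore either top-flat for all $m\ge3$ or satisfies the hypothesis of Theorem 3. This gives the following classification.

| Degree bound | Voters | Rules | MEW determination | ESC |
|---|---|---|---|---|
| at most 2 | any number | all | P | FP |
| 3 or more, or none | 1 | pure, always top-flat | P | $\mathrm{FP}^{\#\mathrm P}$-complete |
| 3 or more, or none | 1 | all other pure rules | PP-complete | $\mathrm{FP}^{\#\mathrm P}$-complete |
| 3 or more, or none | 2 or more | all | PP-complete | $\mathrm{FP}^{\#\mathrm P}$-complete |

## 7 Concluding Remarks

Unless $\mathrm P=\mathrm{PP}$, no positional scoring rule makes exact MEW determination tractable, even for two sparse votes. The hardness concerns exact comparison. Linear extensions can be sampled almost uniformly in polynomial time [7], so expected scores can be estimated, with high probability, to within any inverse-polynomial fraction of the score range.

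Our proof requires $g\neq0$, and so it does not classify the problem of detecting an exact tie. It would also be interesting to obtain a similar classification when completions are drawn from a fixed nonuniform ranking model.

## A Additional Proofs

### Lemma 1 (coordinates and ranks)

*Proof.* (a) The order polytope is the product of the order polytopes of the components, so $F_c$ depends only on the component of $c$. Up to measure zero, the polytope is a disjoint union of congruent simplices, one for each linear extension. The order of the coordinates is therefore a uniform linear extension. It is independent of the sorted values, which are the order statistics of $m$ independent uniform variables.

If exactly $k$ values are at most $z$, then $x_c\le z$ exactly when $\operatorname{rk}(c)\le k$. This proves the formula. Applying it to the component alone gives the degree bound.

(b) Differentiating the formula at $z=1$ gives $f_c(1)=m\Pr(\operatorname{rk}(c)=m)$. The component of $c$ occupies a uniformly random set of ranks, so it occupies both of the last two ranks with probability at most $(d/m)^2$. Outside this event, exchanging the last two candidates is a bijection between the extensions with $c$ at rank $m$ and those with $c$ at rank $m-1$.

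(c) Raising $x_c$ violates no constraint, so $f_c$ is nondecreasing. Its integral is 1. ∎

### Lemma 2 (comparing permanents)

*Proof.* Let $\mathrm{acc}$ and $\mathrm{rej}$ count the accepting and rejecting paths. The functions $2\,\mathrm{acc}$ and $2\,\mathrm{rej}+1$ are in #P. The parsimonious Cook–Levin reduction gives two 3-CNF formulas with these numbers of satisfying assignments.

Valiant [25, Lemma 3.1] maps a CNF formula $\Phi$ in polynomial time to a matrix over $\{-1,0,1,2,3\}$ with permanent $4^{t(\Phi)}\#\mathrm{SAT}(\Phi)$, where $t(\Phi)=O(|\Phi|)$ is computable in polynomial time. Apply this to both formulas. Append $1\times1$ diagonal blocks $(2)$ until the two powers of 4 have a common value $4^T$. Then append blocks $(1)$ until both orders equal the same power of two. Now $g=4^T(2\,\mathrm{acc}-2\,\mathrm{rej}-1)$. ∎

### Lemma 3 (the joint density)

*Proof.* All implied constants in this proof are absolute.

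*Step 1: long paths.* Integrating out the coordinate of an edge $uv$ gives the factor $\min(x_u,x_v)$. The kernel $\min(x,y)$ has the complete orthonormal system of eigenfunctions $\sqrt2\sin(j\pi x/2)$, for odd $j\ge1$, with eigenvalues $(2/(j\pi))^2$ (see, e.g., [19]). A path of $L$ edges whose endpoints have coordinates $x,y$ thus contributes
$$2(2/\pi)^{2L}\sum_{j\text{ odd}}j^{-2L}\sin\frac{j\pi x}2\sin\frac{j\pi y}2=2(2/\pi)^{2L}\varphi(x)\varphi(y)\,\kappa(x,y),$$
which defines $\kappa$. Since $|\sin j\theta|\le j|\sin\theta|$, we have uniformly for $L\ge2$
$$\kappa(x,y)=1+9^{-L}\psi(x)\psi(y)+O(25^{-L}).\tag{2}$$

Fix $x_a=x$ and $x_b=y$. Let $\mathbb E$ denote expectation over independent coordinates $x_v$ for the other vertices of $H$, where $x_v$ has density proportional to $\varphi^{\deg v}$. Then
$$J(x,y)=K\varphi(x)\varphi(y)Z(x,y),\qquad Z(x,y)=\mathbb E\prod_{uv\in E(H)}\kappa(x_u,x_v).\tag{3}$$
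By (2), $Z=1+O(N9^{-L})$. This proves the first assertion.

*Step 2: twisting.* The constructions for $A^+$ and $A^-$ correspond block by block and link by link. Partition the links into *bundles* of the following kinds:

- all links at a given depth in the two adders of a given row or column;
- a link made in step 3 of the construction, together with its counterpart;
- the two links between $R$ and the top pairs;
- the link between $R$ and $\{a,b\}$.

Partition the blocks other than the inputs and $\{a,b\}$ into *layers* of the following kinds:

- all inner nodes at a given depth in the two adders of a given row or column;
- a block made in step 3 of the construction, together with its counterpart;
- the pair $R$ alone.

A layer of pairs meets exactly two bundles. A layer of quads meets exactly three, one through each $\chi_i$. If a layer meets a bundle, then every link of that bundle has exactly one end in the layer. Any two bundles are joined by a sequence of bundles in which consecutive members meet a common layer.

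Let $t\le N$ be the number of bundles. For $\tau\in\{\pm1\}^t$, obtain $H_\tau$ by multiplying the sign of every link in each bundle $B$ by $\tau_B$. This preserves all degrees. Define $Z_\tau$ from $H_\tau$ as in (3).

In a layer of pairs, exchanging the two vertices of every pair negates $\tau_B$ for the two bundles that meet the layer. In a layer of quads, negating $\alpha$, $\beta$, or both negates $\tau_B$ for any chosen two of its three bundles. These relabelings are graph isomorphisms that fix $a$ and $b$. By composing them we can negate any even number of entries of $\tau$, so $Z_\tau$ depends only on $\prod_B\tau_B$.

Exchanging $a$ and $b$ negates only the entry of the last bundle. Hence $Z_\tau(x,y)$ equals $Z(x,y)$ if $\prod_B\tau_B=1$, and $Z(y,x)$ otherwise. Let $W_B^\pm$ be the product of $\kappa(x_u,x_v)$ over the edges of $B$ when $\tau_B=\pm1$. We obtain the exact identity
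$$Z(x,y)-Z(y,x)=2^{1-t}\sum_\tau\Big(\prod_B\tau_B\Big)Z_\tau(x,y)=2^{1-t}\,\mathbb E\prod_B(W_B^+-W_B^-).\tag{4}$$

*Step 3: linearization.* For a block $U$ with a sign function $\chi$, define the *form* $\ell(U,\chi)=\sum_{u\in U}\chi(u)\psi(x_u)$. Put
$$M_B=\sum_{\text{links of }B}\sigma\,\ell(U,\chi_U)\,\ell(V,\chi_V).$$
Each $W_B^\pm$ has at most $N$ factors. Expanding it with (2) gives
$$W_B^+-W_B^-=9^{-L}\big(M_B+O(N^2(9/25)^L)\big).$$
Also $|M_B|\le18N$, because $|\psi|\le3$. Therefore (4) becomes
$$Z(x,y)-Z(y,x)=2^{1-t}9^{-Lt}\Big(\mathbb E\prod_BM_B\ \pm\ 2^{O(N\log N)}(9/25)^L\Big).\tag{5}$$

*Step 4: moments.* Forms on different blocks are independent. Each form on a block other than $\{a,b\}$ has mean zero, since its signs sum to zero. The form of an input pair has second moment $v_2$, and the form of a pair in a layer has second moment $v_3$. Both are positive absolute constants.

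On a quad $U$ we have $\chi_1\chi_2\chi_3=1$. Centering $\psi$ does not change the forms, so
$$\mathbb E\,\ell(U,\chi_1)\ell(U,\chi_2)\ell(U,\chi_3)=4\mu,$$
where $\mu$ is the third central moment of $\psi(X)$ when $X$ has density proportional to $\varphi^3$.

To compute $\mu$, put $Y=\cos(\pi X/2)$. Then $\psi(X)=4Y^2-1$, and $Y$ has density $\frac32(1-y^2)$ on $[0,1]$. The first three moments of $Y^2$ are $\frac15$, $\frac3{35}$ and $\frac1{21}$. Hence
$$\mu=64\Big(\frac1{21}-\frac9{175}+\frac2{125}\Big)=64\cdot\frac{32}{2625}>0 .$$

*Step 5: the permanents.* Expand $\prod_BM_B$. A term selects one link from each bundle, so it contains two forms from each layer of pairs and three forms from each layer of quads. Its expectation vanishes unless, in every layer, these forms lie on a single block, since otherwise some block carries exactly one form.

Consider a term with this property. The selected link from $R$ to a top pair chooses $A\in\{A^+,A^-\}$ and carries the corresponding sign. All selected links from step 3 of the construction must then belong to the part built for $A$. In each adder of $A$, the selected links form a path from the root to an input pair, and these paths can be chosen freely. Each layer of pairs contributes $v_3$, each layer of quads contributes $4\mu$, and $\{a,b\}$ contributes $\psi(x)-\psi(y)$.

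It remains to average over the inputs. The row paths end at $q$ distinct input pairs, and so do the column paths. The expectation of the product of their forms is $v_2^q$ if the two sets coincide, and zero otherwise. The common sets are exactly $\{I_{i,\rho(i),k_i}:1\le i\le q\}$, for a permutation $\rho$ and arbitrary $k_1,\dots,k_q$. Their total signed contribution is
$$v_2^q\sum_\rho\prod_i\sum_{k=1}^8\sigma_{i,\rho(i),k}=(2v_2)^q\operatorname{per}A .$$

If there are $n_2$ layers of pairs and $n_4$ layers of quads, we conclude that
$$\mathbb E\prod_BM_B=\Gamma g\,\big(\psi(x)-\psi(y)\big),\qquad\Gamma=(2v_2)^qv_3^{n_2}(4\mu)^{n_4}\ge2^{-O(N)} .$$
For $L=\lambda N^2$ with $\lambda$ large in terms of $\varepsilon$, the error inside the parentheses in (5) is at most $\varepsilon\Gamma\le\varepsilon\Gamma|g|$. Together with (3), this proves the second assertion. ∎

### Lemma 4 (comparing distribution functions)

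*Proof.* We begin with an elementary observation.

*Claim.* Fix integers $i,j\ge1$, a continuous function $\omega\asymp z^{i-1}(1-z)^{j-1}$, and a continuous strictly decreasing function $\xi$ on $[0,1]$ with $\int\omega\xi=0$. There are $\varepsilon_0,c_1,c_2>0$ such that every continuous $f$ with $\int f=0$ and $f=\omega\cdot(\xi\pm\varepsilon_0)$ satisfies
$$c_1z^i(1-z)^j\le\int_0^zf\le c_2z^i(1-z)^j.$$

Indeed, $\xi(0)>0>\xi(1)$. The function $\Xi(z)=\int_0^z\omega\xi=-\int_z^1\omega\xi$ first increases from zero and then decreases to zero. It has order $z^i$ near 0 and order $(1-z)^j$ near 1, so $\Xi\asymp z^i(1-z)^j$. Since $f-\omega\xi$ has integral zero,
$$\Big|\int_0^zf-\Xi(z)\Big|\le\varepsilon_0\min\Big(\int_0^z\omega,\int_z^1\omega\Big)=O\big(\varepsilon_0z^i(1-z)^j\big).$$
This proves the claim.

We apply the claim to three fixed choices of $(\omega,\xi)$, so its constants are absolute. Choose a sufficiently small absolute $\varepsilon$, and then a sufficiently large $\lambda$.

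*Parts (a) and (b).* A pendant edge, together with its leaf, contributes the weight $h(x)=\int\min(x,y)\,dy=x-x^2/2$ at its other endpoint. Put
$$p_a(x)=\int J(x,y)h(y)\,dy,\qquad p_b(x)=\int J(y,x)h(y)\,dy,\qquad\gamma=\frac{\int h\varphi\psi}{\int h\varphi}.$$
By Lemma 3, both $p_a$ and $p_b$ have the form $K\varphi\cdot(1\pm\varepsilon)$, and
$$p_a-p_b=Kg\,\varphi\cdot(\psi-\gamma\pm\varepsilon).\tag{6}$$

Define two positive linear operators by
$$(T_0p)(z)=\int\min(z,x)p(x)\,dx,\qquad(T_1p)(z)=(1-z)\int_z^1p .$$
Both satisfy $\int Tp=\int hp$. Up to one common normalizing factor, the densities $f_{u_a},f_{u_b},f_{e_a},f_{e_b}$ are $T_0p_a,\ T_0p_b,\ T_1p_a,\ T_1p_b$. Direct integration gives
$$\omega_0:=T_0\varphi=\frac4{\pi^2}\varphi\asymp z,\qquad T_0(\varphi\psi)=\omega_0\cdot\frac\psi9,$$
$$\omega_1:=T_1\varphi=\frac2\pi(1-z)\cos\frac{\pi z}2\asymp(1-z)^2,\qquad T_1(\varphi\psi)=\omega_1\cdot\frac{\psi-2}3 .$$

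Let $\xi_0=\psi/9-\gamma$ and $\xi_1=(\psi-2)/3-\gamma$. Both are strictly decreasing, and
$$\int\omega_0\xi_0=\int\omega_1\xi_1=\int h\varphi\cdot(\psi-\gamma)=0.$$
Applying the two operators to (6) yields
$$f_{u_a}-f_{u_b}=Kg\,\omega_0\cdot(\xi_0\pm\varepsilon),\qquad f_{e_a}-f_{e_b}=Kg\,\omega_1\cdot(\xi_1\pm\varepsilon).$$

Let $D$ be the polynomial in (a) or (b), and let $(i,j)$ be $(2,1)$ or $(1,3)$, respectively. By the claim,
$$K|g|c_1\,z^i(1-z)^j\le D(z)\le K|g|c_2\,z^i(1-z)^j,$$
with the same $K$ on both sides. So $z^i(1-z)^j$ divides $D$, and the quotient is at least $(c_1/c_2)\|D\|$.

*Part (c).* We first show that $e'$ is the second edge of a path $\Pi$ in $G$ with $L+2$ edges. Extend $e'$ in both directions without backtracking, stopping on each side after $L$ edges or at a leaf. No vertex repeats, because every cycle of $G$ has at least $3L$ edges. Each side gains at least one edge, because $e'$ is not pendant. At least one side gains $L$ edges, because the two leaves are at distance at least $2L+2$. Trimming the other side to one edge gives $\Pi$.

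Let $\tilde F$ and $\tilde f$ be the distribution function and the density of $x_{e'}$ in the incidence vote of the graph $(V(G),E(\Pi))$. We use the continuous FKG inequality [16, 20]: if a probability density $p$ on a cube satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then bounded nondecreasing functions are nonnegatively correlated under $p$. The uniform density on an order polytope qualifies, since the polytope is closed under coordinatewise maxima and minima.

Restoring the remaining edges of $G$ reweights this density by the nondecreasing function $\prod_{uv\in E(G)\setminus E(\Pi)}\min(x_u,x_v)$. This cannot lower $\Pr(x_{e'}>z)$, so
$$F_{e'}\le\tilde F.\tag{7}$$

The two sides of $\Pi$ contribute weights at the endpoints of $e'$. The short side contributes $h$, and by (2) the long side contributes $K\varphi\cdot(1\pm\varepsilon)$. Hence
$$\tilde f(z)=K\Big(\int_z^1h\Big)\Big(\int_z^1\varphi\Big)(1\pm\varepsilon)=K\,\bar h(z)\,\omega_1(z)(1\pm\varepsilon),\qquad\bar h(z)=\frac12-\frac{(1-z)^2}6 .$$
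We also have $f_e=K\omega_1\cdot(1\pm\varepsilon)$. Normalizing both densities gives
$$f_e-\tilde f=\omega_1\cdot\big(\xi_2\pm O(\varepsilon)\big),\qquad\xi_2=\frac1{\int\omega_1}-\frac{\bar h}{\int\bar h\omega_1}.$$
The function $\xi_2$ is strictly decreasing, and $\int\omega_1\xi_2=0$. The claim and (7) give
$$F_e-F_{e'}\ge F_e-\tilde F\ge c_1z(1-z)^3.$$

Both $F_e$ and $F_{e'}$ vanish at 0. Both $1-F_e$ and $1-F_{e'}$ vanish to order at least three at 1, because an edge coordinate above $z$ forces three coordinates into $[z,1]$. Thus $z(1-z)^3$ divides $F_e-F_{e'}$, and the quotient is at least $c_1\ge c_1\|F_e-F_{e'}\|$. Parts (a)–(c) therefore hold for every sufficiently small absolute $\eta$.

*Part (d).* Both leaf densities have the form $K\varphi\cdot(1\pm\varepsilon)$. Since $\int\varphi=2/\pi$, their values at 1 are at most $\frac\pi2\cdot\frac{1+\varepsilon}{1-\varepsilon}$. This is less than $1.6$ for $\varepsilon\le0.005$. ∎

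### Lemma 5 (positive coefficients)

*Proof.* Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. Markov's inequality [5] states that $\|p'\|\le2d^2\|p\|$ for $p\in\mathcal P_d$. If $p$ vanishes at 0 or at 1, the mean value theorem shows that dividing it by $z$ or by $1-z$, respectively, gives a polynomial of norm at most $\|p'\|$. Writing $D=z^i(1-z)^jQ$, we get $\|Q\|\le16d^8\|D\|$.

Put $M=m-i-j>16d^{12}/\eta$, and consider the Bernstein operator
$$(\mathcal Bp)(z)=\sum_{k=0}^Mp(k/M)\binom Mkz^k(1-z)^{M-k}.$$
It maps $\mathcal P_d$ to itself, since the $l$-th moment of a binomial variable with parameters $M,z$ is a polynomial in $z$ of degree at most $l$. By Taylor's theorem and Markov's inequality,
$$\|\mathcal Bp-p\|\le\frac{\|p''\|}{8M}\le\delta\|p\|,\qquad\delta=\frac{d^4}{2M}\le\frac12 .$$

So $\mathcal B$ is invertible on $\mathcal P_d$, and the Neumann series gives
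$$\|\mathcal B^{-1}Q-Q\|\le2\delta\|Q\|\le\frac{16d^{12}}M\|D\|<\eta\|D\| .$$
Hence $\mathcal B^{-1}Q$ is positive on $[0,1]$. It follows that $Q=\mathcal B(\mathcal B^{-1}Q)$ is a combination of all the polynomials $z^k(1-z)^{M-k}$, $0\le k\le M$, with positive coefficients. Multiplying by $z^i(1-z)^j$ finishes the proof. ∎

### Theorem 1 (rank dominance)

*Proof.* By Lemma 1(a), the further candidates do not change the polynomials of Lemma 4, and these have degree at most $d$. Their coefficients $b_k$ are the differences of the cumulative rank probabilities. Apply Lemma 5 to Lemma 4(a) for the first part, and to Lemma 4(b) and (c) for the second. ∎

### Theorem 2 (two or more voters)

*Proof.* *Membership.* Shift the scores so that $r_m(m)=0$. The sum of the scores of $c$ over all completions of $P$ is a #P function of $(P,c)$. It equals $S(c,P)$ times the number of completions. Each test $S(w,P)\ge S(c,P)$ thus compares two #P functions and is in PP. The conjunction of these tests is in PP, because PP is closed under polynomial-time truth-table reductions [15].

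*Hardness.* Starting from Lemma 2, compute $G$, $m$ and $r_m$. An empty vote gives all candidates the same expected score, so it suffices to construct one or two votes and to let the others be empty.

*Case 1: $r_m(1)>r_m(m-2)$.* Let $\nu_1$ be the incidence vote of $G$ together with $m-d$ isolated candidates. The score vector drops at some $k\le m-3$. By (1) and Theorem 1(b), $e^*$ has a strictly higher expected score than every other edge.

Any remaining candidate $c$ has no descendant, and no candidate is preferred to $e^*$. In a linear extension with $c$ before $e^*$, exchanging the two therefore gives another linear extension. This map is injective, and each extension cancels its image in $S(e^*,\nu_1)-S(c,\nu_1)$.

All uncancelled extensions have $e^*$ before $c$. They include an extension with $e^*$ first and $c$ last, which is not an image because $e^*$ can never be last. Hence $S(e^*,\nu_1)>S(c,\nu_1)$.

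The unique winner is thus $e_a$ if $g>0$ and $e_b$ if $g<0$. The reduction outputs $w=e_a$.

*Case 2: $r_m$ is top-flat.* Let $s=|E(G)|-2$, and let $G'$ be the disjoint union of $G$ and $s$ stars with three leaves each. Let $\nu_1$ be the incidence vote of $G'$, padded with isolated candidates. There is room for this, since $d+7s\le m$.

The graph $G'$ has $4s+2$ edges. Match them bijectively with the $4s+2$ candidates consisting of $u_a$, $u_b$ and the star vertices. In $\nu_2$, each of these vertices is preferred to its matched edge, and there are no other comparisons.

The candidates $u_a$ and $u_b$ have equal expected scores in $\nu_2$. The score vector drops at $k=m-2$ or at $k=m-1$. By (1) and Theorem 1(a), $u^*$ has a strictly higher total than $u^\circ$.

To handle the other candidates, put $\Delta=2r_m(1)-r_m(m-1)-r_m(m)>0$. Let $\theta(c)$ be the sum of the values $f_c(1)$ in the two votes. All components have at most $d$ candidates, so Lemma 1(b) gives
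$$S(c,\nu_1)+S(c,\nu_2)=2r_m(1)-\frac\Delta m\Big(\theta(c)\pm\frac{2d^2}m\Big),\qquad\frac{2d^2}m<0.002 .\tag{8}$$

An isolated candidate has $f_c(1)=1$. In a component that is a two-element chain, the upper candidate has $f_c(1)=0$ and the lower one has $f_c(1)=2$. In the incidence vote of a star, with $h(x)=x-x^2/2$ as before, the values for the center and for a leaf are
$$\frac{h(1)^3}{\int h^3}=\frac{1/8}{2/35}=\frac{35}{16},\qquad\frac{\int x\,h(x)^2\,dx}{\int h^3}=\frac{11/120}{2/35}=\frac{77}{48}.$$
Using Lemmas 1(c) and 4(d), we obtain the following values.

| Candidate $c$ | $f_c(1)$ in $\nu_1$ | $f_c(1)$ in $\nu_2$ |
|---|---|---|
| $u_a$ or $u_b$ | $<1.6$ | $0$ |
| star vertex | $\ge77/48$ | $0$ |
| edge of $G'$ | $0$ | $2$ |
| any other vertex, or a padding candidate | $\ge1$ | $1$ |

Since $77/48>1.604$, equation (8) shows that $u_a$ and $u_b$ strictly beat everyone else. The unique winner is $u_a$ if $g>0$ and $u_b$ if $g<0$. The reduction outputs $w=u_a$.

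In both cases the construction takes polynomial time, and all votes have height at most two and degree at most three. ∎

### Theorem 3 (one voter)

*Proof.* Append further diagonal blocks $(1)$ in Lemma 2, so that $m$ exceeds the constant beyond which $r_m(1)>r_m(m-2)$. Then Case 1 of the preceding proof applies, and it uses a single vote. ∎

### Theorem 4 (expected scores)

*Proof.* After shifting the scores, $S(c,P)$ is a quotient of two #P functions, so ESC is in $\mathrm{FP}^{\#\mathrm P}$.

For hardness, take the vote $\nu_1$ from the proof of Theorem 2, together with $n-1$ empty votes. The sign of $g$ is the sign of $S(e_a,\nu_1)-S(e_b,\nu_1)$ in Case 1, and of $S(u_a,\nu_1)-S(u_b,\nu_1)$ in Case 2. So two ESC queries decide any language in PP. A #P function can be computed by binary search with a PP oracle (see, e.g., [18]), and hardness follows. ∎

### Theorem 5 (one voter, top-flat scores)

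*Proof.* Let $\operatorname{desc}(c)$ be the number of descendants of $c$. The worst rank of $c$ over all linear extensions is $m-\operatorname{desc}(c)$. If some candidate has at least two descendants, she receives $r_m(1)$ in every extension. The winners are then exactly the candidates $c$ with $r_m(m-\operatorname{desc}(c))=r_m(1)$.

Otherwise, a component with $p$ candidates consists of one bottom candidate and $p-1$ pairwise incomparable candidates preferred to her. Within the component, the bottom candidate has rank $p$, and each other candidate has a uniform rank in $\{1,\dots,p-1\}$.

In any vote, a component of size $p$ occupies a uniformly random set of $p$ ranks, independently of its internal order. Hence
$$\Pr(\operatorname{rk}(c)=k)=\sum_{j=1}^p\Pr(c\text{ has rank }j\text{ in its component})\,\frac{\binom{k-1}{j-1}\binom{m-k}{p-j}}{\binom mp}.\tag{9}$$
This gives all expected scores in polynomial time. ∎

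### Theorem 6 (degree two)

*Proof.* The comparability graph of each vote is a disjoint union of paths and cycles, so it has $O(m^2)$ connected vertex sets. We process these sets $X$ in order of size. For each of them, we compute the number of linear extensions of the vote restricted to $X$, and the number of those that place each $c\in X$ at each rank.

To do so, sum over the possible first candidates $c'\in X$. The set $X\setminus\{c'\}$ has at most two components, and both have already been processed. Their extensions interleave freely, so the counts for $X\setminus\{c'\}$ follow from a binomial coefficient and from (9). Placing $c'$ first raises every other rank by one.

Finally, apply (9) to the components of the whole vote. All numbers have polynomially many bits, so all expected scores, and hence the winners, are obtained in polynomial time. ∎
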